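# Constant Regret, Adaptive Aggregation, and the Price of Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

For a mixable loss, scaled to have mixability constant one, the aggregating algorithm (AA) has the optimal worst-case regret $\log k$ against $k$ experts. The *adaptive generalized aggregating algorithm* (AGAA) of Mhammedi and Williamson can do much better on favourable data, but gives up this guarantee. They proposed mixing the two algorithms, at a cost of $\log 2$ with respect to each. We determine how far this proposal can be improved for smooth losses. We ask how closely a learner whose regret never exceeds $\log k+\delta$ can follow the AGAA over $T$ rounds.

As $T\to\infty$, the answer is exactly $-\log(1-e^{-\delta})$, so the proposed mixture is Pareto optimal. At a finite horizon, however, one can take $\delta=0$. For the Brier loss, the optimal regret to the AGAA is then $\log(kT)+O(1)$. For every smooth loss we find its order in $T$ and $\delta$, in terms of an effective dimension of the exponentiated loss surface. Every rate $T^s$ with $0<s<1$ and $s\neq 1/2$ occurs, as do $\sqrt{T\log T}$ and $T$. All the lower bounds hold against the specific AGAA that Mhammedi and Williamson tested.

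## 1 Introduction

A forecaster may want both the best possible worst-case guarantee and the ability to profit from favourable data. This paper studies whether these goals are compatible in prediction with expert advice under a mixable loss.

The *Aggregating Algorithm* (AA) has regret at most $\eta_\ell^{-1}\log k$, where $\eta_\ell$ is the mixability constant of the loss $\ell$. No smaller constant is possible. Vovk [13] proved this asymptotically in $k$, and Watkins proved it for each $k$ (see [14]). Mhammedi and Williamson [9] showed that the other entropies allowed by generalized mixability [11] do not improve the bound.

They then introduced the *Adaptive Generalized Aggregating Algorithm* (AGAA), which perturbs the update of the weights and achieved a negative regret on football data. To control its worst case, they passed the predictions of the AA and the AGAA to a second instance of the AA. This *meta-learner* costs $\eta_\ell^{-1}\log 2$. Their stated aim was to beat the AA on typical data with a worst-case regret close to the optimum [9, §4–5]. We ask how close it can be, and at what price.

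Trade-offs between two regret guarantees have been studied for linear losses by Even-Dar et al. [4], Koolen [7], and Sani et al. [12]. For mixable losses, the usual method is to reserve prior mass for the additional strategies, as in tracking [6, 8]. This raises the bound against the original experts. If the additional strategy were one more unconstrained expert, a lower bound could be sought along the lines of Watkins's theorem. The AGAA is a known, deterministic function of the advice and the outcomes, so an adversary can move it only through the experts.

**Contributions.** We show that the meta-learner and its reweighted versions trace the exact Pareto frontier as the horizon grows (Theorem 6).

For a finite horizon, we attach to the loss a sequence of numbers, its *mixability spectrum*. We prove matching lower and upper bounds in terms of this sequence (Theorem 7). In particular, we identify the losses for which an exactly minimax learner can have sublinear regret to the AGAA (Corollary 8).

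For the Brier loss our bounds match up to an additive constant (Theorem 9). We also construct infinitely differentiable losses, with the same mixability constant as the Brier loss, for which the price is polynomial in $T$ (Theorem 10).

The upper bounds come from a learner that accumulates the slack in the mixability inequality and later uses it as prior mass (Theorem 12). To our knowledge, neither the lower bounds nor an exactly minimax learner with these guarantees were previously known.

**Layout.** In §2 we define the spectrum. In §3 we state the characterization and its consequences, and in §4 we describe the learner. Technical lemmas are in Appendix A, and the proofs of the main results are in Appendix B.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, and $z^+=\max\{z,0\}$. We set $\log(1/0)=+\infty$. Inequalities between vectors are component-wise. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the loss and on the parameter $\alpha$ of the AGAA, and never on $k$, $T$ or $\delta$. We write $u\asymp v$ if $cv\le u\le Cv$.

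## 2 Loss Functions

Let $\ell\colon\Delta_n\to[0,+\infty)^n$ be a loss, where $\ell_x(p)$ is the loss of the forecast $p$ on the outcome $x$. For $p,a\in\Delta_n$, define
$$Y_{p,a}:=\ell_x(p)-\ell_x(a)\ \text{ with } x\sim p,\qquad K(p,a):=-\mathbb E\,Y_{p,a}.$$
Thus $K(p,a)$ is the excess risk of $a$ under $p$. The following assumption is in force throughout.

**Assumption 1 (Smoothness).** The loss is not constant, and there is $L\ge1$ such that $\|\ell(p)-\ell(a)\|_\infty^2\le L\,K(p,a)$ for all $p,a\in\Delta_n$.

Such a loss is proper and satisfies $\|\ell(p)-\ell(a)\|_\infty\le L$ and $K\le L$. It is Lipschitz, since $K(p,a)+K(a,p)=\langle p-a,\ell(a)-\ell(p)\rangle$. The assumption holds for every continuous proper loss whose Bayes risk has a continuous, negative definite Hessian on the closed simplex. Examples are the spherical loss and the Brier loss $\ell_x(p)=\|e_x-p\|_2^2$.

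Recall that $\ell$ is *$\eta$-mixable* if, for all forecasts $a_{1:k}$ and weights $q\in\Delta_k$, some $a_*$ satisfies
$$\ell(a_*)\le-\eta^{-1}\log\sum_\theta q_\theta e^{-\eta\ell(a_\theta)}.$$
The equivalence below is due to Chernov et al. [1].

**Proposition 2.** *The loss is $\eta$-mixable if and only if $\mathbb E\,e^{\eta Y_{p,a}}\le1$ for all $p,a$. There is a largest such $\eta$, denoted $\eta_\ell$, and $0<\eta_\ell<\infty$.*

From now on we rescale the loss so that $\eta_\ell=1$. For the original loss, all regrets are to be divided by $\eta_\ell$.

**Definition 3 (Mixability Spectrum).** The *defect* of a pair $(p,a)$ is $\Gamma(p,a):=1-\mathbb E\,e^{Y_{p,a}}$, which lies in $[0,K(p,a)]$. The *spectrum* of $\ell$ is the non-increasing sequence
$$\kappa_j:=\max\{K(p,a)\colon\ \Gamma(p,a)\le e^{-j}K(p,a)\},\qquad j=1,2,\dots$$

The maximum exists by compactness. Geometrically, $\Gamma(p,a)$ measures how far $e^{-\ell(a)}$ lies below the hyperplane that supports the exponentiated superprediction set at $e^{-\ell(p)}$. For the log-loss the defect vanishes in the interior of the simplex. So $\kappa_j$ is the largest disagreement at which $\ell$ imitates the log-loss to relative accuracy $e^{-j}$.

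**Proposition 4.** *For every $j$, $\kappa_j>0$.*

## 3 Safety in the Game of Prediction with Expert Advice

In round $t$, the $k\ge2$ experts announce $a^t_{1:k}$ and a *challenger* announces $b^t$. The learner $\mathfrak M$ then predicts, and the outcome $x^t\in[n]$ is revealed. The challenger must aggregate the advice, in the sense that
$$\ell(b^t)\le\sum_\theta q_\theta\,\ell(a^t_\theta)\quad\text{for some }q\in\Delta_k\text{, which may depend on }t. \tag{1}$$
Every instance of the AGAA satisfies (1), whatever its entropy and correction vectors. To see this, evaluate the infimum that defines $\Phi$-mixability at the current weights. We write $\mathrm{Loss}_\theta(t)$, $\mathrm{Loss}_b(t)$ and $\mathrm{Loss}_{\mathfrak M}(t)$ for the cumulative losses.

### 3.1 The AGAA and the Meta-Learner

The instance tested in [9] uses the Shannon entropy and the corrections $v^t_\theta=-\frac\alpha t\mathrm{Loss}_\theta(t)$. There $\alpha=1/8$ in a synthetic example and $\alpha=1/2$ on the football data. It starts from uniform weights $q^0$, and its weights and predictions satisfy
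$$q^t_\theta\propto\exp\Big(-\mathrm{Loss}_\theta(t)+\alpha\sum_{s=1}^t\frac{\mathrm{Loss}_\theta(s)}s\Big),\qquad \ell(b^t)\le-\log\sum_\theta q_\theta^{t-1}e^{-\ell(a^t_\theta)}. \tag{2}$$
We fix any $\alpha>0$ and any substitution function, and call this algorithm $\mathrm{AGAA}_\alpha$.

**Definition 5 (Price of Safety).** For $\delta\ge0$, a learner is *$\delta$-safe* if, in every play and at every time $t$,
$$\mathrm{Loss}_{\mathfrak M}(t)\le\min_\theta\mathrm{Loss}_\theta(t)+\log k+\delta.$$
Let $\rho(T,\delta)$ be the infimum, over $\delta$-safe learners, of the supremum over plays of $\mathrm{Loss}_{\mathfrak M}(T)-\mathrm{Loss}_b(T)$. Let $\rho_\alpha(T,\delta)$ be the same quantity when the challenger is known to be $\mathrm{AGAA}_\alpha$.

The $0$-safe learners are exactly the minimax ones. Running the meta-learner with prior weight $e^{-\delta}$ on the AA gives
$$\rho_\alpha(T,\delta)\le\rho(T,\delta)\le-\log(1-e^{-\delta})\le\log(1/\delta)+\delta. \tag{3}$$

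**Theorem 6.** *For every $\delta\ge0$,*
$$\lim_{T\to\infty}\rho_\alpha(T,\delta)=\lim_{T\to\infty}\rho(T,\delta)=-\log(1-e^{-\delta}).$$

Hence neither of the two $\log 2$ terms in [9] can be lowered without raising the other. Moreover, no minimax learner has constant regret to the AGAA.

### 3.2 A Characterization of the Price of Safety

For $\delta\in[0,1/e]$ and $\lambda\in(0,1]$, let $\mathcal J(\lambda):=\{j\ge1\colon j\le\log(1/\delta),\ \kappa_j\ge\lambda^2\}$, and define
$$d(\lambda):=\sum_{j\in\mathcal J(\lambda)}\min\Big\{1,\frac{\kappa_j}\lambda\Big\},\qquad \Psi(T,\delta):=\sup_{0<\lambda\le1}\min\{\lambda T,\ d(\lambda)\}.$$
The function $d$ is non-increasing. Up to a factor of two, it is a truncated form of the effective dimension in kernel regression [15], with the spectrum in place of the eigenvalues.

**Theorem 7.** *For all $k\ge2$, $T\ge1$ and $\delta\in[0,1/e]$,*
$$\boxed{\,c\,\Psi(T,\delta)-C\ \le\ \rho_\alpha(T,\delta)\ \le\ \rho(T,\delta)\ \le\ \log k+C\,\Psi(T,\delta)+C.\,}$$

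For fixed $k$, following the single algorithm $\mathrm{AGAA}_\alpha$ is therefore as hard, up to constants, as following an arbitrary challenger. The lower bound uses sequences of the kind the AGAA was designed for: on them, its regret to the best expert is at most $C-c\Psi(T,\delta)$.

**Corollary 8.** *If $\Gamma(p,a)>0$ whenever $\ell(p)\ne\ell(a)$, then $\rho(T,0)=o(T)$. Otherwise $\rho_\alpha(T,0)\ge cT-C$.*

### 3.3 The Dependence on the Loss

When the spectrum decays geometrically, we can determine the price up to an additive constant.

**Theorem 9.** *Suppose that $\kappa_j\asymp e^{-j/\gamma}$ for some $\gamma>0$. For all $k\ge2$, $T\ge Ck^{1/\gamma}$ and $\delta\in[0,1/e]$, both $\rho_\alpha(T,\delta)$ and $\rho(T,\delta)$ are within $C$ of*
$$-\log\Big(\delta+\frac1{kT^\gamma}\Big).$$
*The Brier loss satisfies the hypothesis with $\gamma=1$, for every $n\ge2$.*

For the Brier loss, reweighting the meta-learner is thus optimal up to a constant as long as $\delta\ge1/(kT)$. The remaining $1/(kT)$ can be removed at constant cost, although (3) becomes infinite.

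Other losses behave very differently. Let $n=2$, and identify a forecast with the probability $p$ of outcome 1. Let $\chi\ge0$ be continuous on $[0,1]$ and symmetric about $1/2$, with $\chi(1/2)=0<\chi(0)$. Set
$$\ell_1(p)=\int_p^1(1-u)w(u)\,du,\qquad\ell_2(p)=\int_0^pu\,w(u)\,du,\qquad w(u)=\frac1{u(1-u)+\chi(u)}. \tag{4}$$
The choice $\chi(u)=(u-1/2)^2$ gives the Brier loss.

**Theorem 10.** *Every loss of the form (4) satisfies Assumption 1 and has $\eta_\ell=1$. If $\chi(u)=\exp(-|u-1/2|^{-\beta})$ with $\beta>0$, then for fixed $k$ and large $T$,*
$$\rho_\alpha(T,0)\asymp\rho(T,0)\asymp\begin{cases}T^{\beta/(2+\beta)},&\beta<2,\\ \sqrt{T\log T},&\beta=2,\\ T^{1-1/\beta},&\beta>2.\end{cases}$$
*If $\chi$ vanishes on an interval, then both quantities are of order $T$.*

The mixability constant therefore does not determine the price. The same exponents, with the same transition at $\beta=2$, were found by Rakhlin and Sridharan [10] for online regression over classes of sequential entropy $\epsilon^{-\beta}$. Here they already arise with two experts and one fixed challenger.

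## 4 A Safe Adaptive Learner

When the experts disagree, the mixability inequality usually holds with room to spare. This room is the counterpart, with opposite sign, of the mixability gap of de Rooij et al. [2]. A $0$-safe learner starts with no spare prior mass, but it can earn some in this way. Ours bets these earnings on two events: the challenger pulling ahead, and an expert falling behind. When either occurs, it has enough mass to admit the challenger as an expert. The next lemma supplies the betting function.

Fix $\delta\in[0,1/e]$ and $\lambda\in(0,1]$ with $d(\lambda)<\infty$. Let $J$ be the number of $j\in\mathcal J(\lambda)$ with $\kappa_j>\lambda$, and put
$$\nu:=2L\lambda,\qquad r_0:=1+e\,(1+d(\lambda)-J),\qquad r_*:=r_0+\nu T,\qquad\epsilon_0:=\frac{e^{-1-r_*}}{8L}.$$

**Lemma 11.** *Suppose that $J+1\le\log(1/\delta)$. There is a continuous non-decreasing $f\colon\mathbb R\to[0,\infty)$ with $f(0)\le\delta$ and $f(r_0)\ge e^{-J}$ such that*
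$$\mathbb E f(r+\xi-\nu)\le f(r)+4L\,\Gamma(p,a)$$
*for every $r\in\mathbb R$, every pair $(p,a)$, and every random variable $\xi$ with $\mathbb E\xi\le K(p,a)$ and $\xi^2\le LK(p,a)$.*

Let $X_0:=\mathrm{Loss}_{\mathfrak M}-\mathrm{Loss}_b$, and $X_\theta:=\mathrm{Loss}_\theta-\mathrm{Loss}_{\mathfrak M}$ for $\theta\in[k]$. The learner applies defensive forecasting [1] to the potential
$$Q_t:=\frac1k\sum_{\theta=1}^ke^{-\delta-X_\theta(t)}+\frac{\epsilon_0}k\sum_{\theta=0}^kf\big(X_\theta(t)-\nu t\big).$$

> **Algorithm 1**
>
> 1. While $\max_{0\le\theta\le k}X_\theta(t)<r_*$, predict so that $Q_{t+1}\le Q_t$ for every outcome.
> 2. Let $\tau$ be the first time this condition fails. From then on, run the AA on the experts and the challenger. Give expert $\theta$ the prior weight $u_\theta=e^{-\delta-X_\theta(\tau)}/k$, and give the challenger $u_0=1-\sum_{\theta\in[k]}u_\theta$.

If $J+1>\log(1/\delta)$, we use the meta-learner of (3) instead.

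**Theorem 12.** *This learner is well defined and $\delta$-safe. Against every challenger and for all $t\le T$,*
$$\mathrm{Loss}_{\mathfrak M}(t)-\mathrm{Loss}_b(t)\le\log k+J+C\,\big(1+\lambda T+d(\lambda)-J\big).$$

**Remark 13.** The horizon need not be known. Aggregating $\delta$-safe learners with the AA gives a $\delta$-safe learner, because its value of $e^{-\mathrm{Loss}}$ is at least a weighted average of theirs. We can therefore give weight $1/(i(i+1))$ to the learner tuned to $T=2^i$. For the Brier loss, this yields a minimax learner whose regret to any challenger is at most $\log(kt)+2\log\log t+C$ for all $t\ge3$.

## 5 Discussion and Future Work

The meta-learner of [9] cannot be improved uniformly in time. At a finite horizon its worst-case overhead can be removed, and the spectrum determines the resulting regret to the AGAA.

Some questions remain. Assumption 1 excludes unbounded losses, for which a single round can move the weights arbitrarily far. Theorem 7 does not identify the leading constant, and we match its $\log k$ term only in the setting of Theorem 9. The first step of Algorithm 1 rests on a fixed-point argument, and we have not studied its running time.

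## A Technical Lemmas

**Lemma 14 (Levin; see [1]).** *Let $Q\colon\Delta_n\times[n]\to\mathbb R$ be continuous in its first argument. If $\mathbb E_{x\sim p}Q(p,x)\le r$ for all $p$, then some $p$ satisfies $Q(p,x)\le r$ for all $x$.*

For each $j$, fix a pair $(p_j,a_j)$ attaining $\kappa_j$. A *lottery* of level $j$ and length $m$ consists of independent copies $Y_1,\dots,Y_m$ of $Y_{p_j,a_j}$. Its *value* is $Z:=\exp\sum_iY_i$, and its *information* is $I:=m\kappa_j$.

**Lemma 15.** *There is $c_1>0$ such that every lottery satisfies $1-e^{-j}I\le\mathbb EZ\le1$ and $\mathbb E\sqrt Z\le e^{-c_1I}$. In particular, for every $\epsilon>0$ there is a lottery with $\mathbb EZ\ge1-\epsilon$ and $\mathbb E\sqrt Z\le\epsilon$.*

*Proof.* The first claim follows from $\mathbb EZ=(1-\Gamma)^m$ and $\Gamma\le e^{-j}\kappa_j$. On $[-L,L]$ we have $e^y-1-y\le C(e^{y/2}-1)^2$. Hence
$$\kappa_j=\Gamma+\mathbb E(e^Y-1-Y)\le C\big(\Gamma+\mathbb E(e^{Y/2}-1)^2\big)=2C\,(1-\mathbb Ee^{Y/2}),$$
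which gives the second claim. For the last, choose $\Lambda>0$ with $e^{-c_1\Lambda}\le\epsilon$. Take $m=\lceil\Lambda/\kappa_j\rceil$, so that $\Lambda\le I\le\Lambda+L$, and let $j$ be large. ∎

**Lemma 16.** *There are constants $j_0$, $c_2\in(0,1]$ and $C_2\ge1$ with the following property. Take a lottery with $j\ge j_0$ and $I\le L+1$, and either sign $\pm$. With probability at least $c_2$, we have $\pm\log Z\ge c_2\sqrt I$ and all partial sums of the $Y_i$ lie in $[-C_2,C_2]$.*

*Proof.* Let $X=Z-1$. By Hoeffding's lemma, $\log Z+I$ is sub-Gaussian with variance proxy $LI$. Since $|X|\le|\log Z|\,e^{|\log Z|}$ and $I$ is bounded, the Cauchy–Schwarz inequality gives $\mathbb EX^4\le CI^2$. For $j_0$ large, Lemma 15 gives
$$\mathbb EX^2\ge\mathbb E(\sqrt Z-1)^2\ge2(1-e^{-c_1I})-e^{-j}I\ge cI.$$
By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c\sqrt I$. As $|\mathbb EX|\le e^{-j}I$, enlarging $j_0$ gives $\mathbb E(\pm X)^+\ge c\sqrt I$.

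Since $\mathbb EX^2\le CI$, the Paley–Zygmund inequality shows that $\pm X\ge c\sqrt I$ with probability at least some constant $c'>0$. On this event, $\pm\log Z\ge c\sqrt I$. By Kolmogorov's inequality, some partial sum exceeds $I+u$ in absolute value with probability at most $LI/u^2$. This is at most $c'/2$ for a large constant $u$. ∎

The lower bounds use *random plays*. In each round, the advice and a *reference* forecast $p^t$ are chosen as functions of the past outcomes, and $x^t\sim p^t$. The *wealth* of a participant at time $t$ is
$$\exp\Big(\sum_{s\le t}\ell_{x^s}(p^s)-\mathrm{Loss}(t)\Big).$$
By Proposition 2, every wealth is a supermartingale starting at 1. Let $W_t$ be the wealth of the learner, $B_t$ that of $\mathrm{AGAA}_\alpha$, and $A_t$ the average wealth of the experts.

In an *idle* round, all experts predict the reference. A set of experts *plays a lottery* by predicting $a_j$ for $m$ rounds, while the reference and all other experts predict $p_j$. This multiplies the wealth of each member of the set by $Z$ and leaves the wealth of the other experts unchanged.

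The first claim of the next lemma is a version of Watkins's theorem for a game already in progress.

**Lemma 17.** *A $\delta$-safe learner always satisfies $W_t\ge e^{-\delta}A_t$. If its regret to $\mathrm{AGAA}_\alpha$ at time $T$ is always at most $\rho$, then every random play satisfies*
$$\mathbb E\max\{e^{-\delta}A_T,\ e^{-\rho}B_T\}\le1, \tag{5}$$
$$\mathbb E\,(e^{-\rho}B_T-A_T)^+\le\delta+1-\mathbb EA_T. \tag{6}$$

*Proof.* Fix a history up to time $t$, and let $w_\theta$ be the wealth of expert $\theta$. Continue the game by letting each expert in turn play a lottery with $\mathbb EZ_\theta\ge1-\epsilon$ and $\mathbb E\sqrt{Z_\theta}\le\epsilon$. By safety, the learner's final wealth is at least $e^{-\delta}k^{-1}\max_\theta w_\theta Z_\theta$.

For non-negative numbers, $\max_\theta z_\theta\ge\sum_\theta z_\theta-\sum_{\theta<\theta'}\sqrt{z_\theta z_{\theta'}}$. Taking expectations gives
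$$W_t\ge\frac{e^{-\delta}}k\Big((1-\epsilon)\sum_\theta w_\theta-\epsilon^2\sum_{\theta<\theta'}\sqrt{w_\theta w_{\theta'}}\Big).$$
Let $\epsilon\to0$ to obtain the first claim. Then (5) follows from $W_T\ge e^{-\rho}B_T$ and $\mathbb EW_T\le1$. Subtracting $e^{-\delta}\mathbb EA_T$ from both sides of (5), and using $\mathbb EA_T\le1$, gives (6). ∎

Now split the experts into two groups, such that the members of each group always agree. Let $\pi\in(0,1)$ be the fraction of experts in the first group. Let $M_t$ and $M'_t$ be the wealth of a member of the first and the second group, and put
$$G_t:=\log\frac{M_t}{M'_t},\qquad H_t:=\alpha\sum_{r=1}^t\frac{G_r}r,\qquad V(s,t):=\alpha\sum_{s<r\le t}\frac{|G_r|}r.$$
By (2), the total weight $q_t$ of the first group satisfies
$$\frac{q_t}{1-q_t}=\frac\pi{1-\pi}\,e^{G_t-H_t}. \tag{7}$$
During idle rounds, $G_t$ is constant while $H_t$ keeps moving. A pause therefore shifts the weight of the AGAA towards the group that has done worse. All three lower bounds use this effect.

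**Lemma 18.** *The wealth $B_t$ does not decrease in idle rounds. For all $s<t$,*
$$\frac{B_t}{B_s}\ge e^{-2V(s,t)}\Big(q_s\frac{M_t}{M_s}+(1-q_s)\frac{M'_t}{M'_s}\Big).$$

*Proof.* Let $U(g)=\log(\pi e^g+1-\pi)$, which is 1-Lipschitz. By (2) and (7),
$$\log\frac{B_r}{B_{r-1}}\ge\log\frac{M'_r}{M'_{r-1}}+U(G_r-H_{r-1})-U(G_{r-1}-H_{r-1}).$$
The right-hand side vanishes in an idle round. In general, sum over $s<r\le t$. Replacing each $U(G_r-H_{r-1})$ by $U(G_r-H_r)$ costs at most $V(s,t)$ in total, and makes the sum telescope. Replacing the resulting term $U(G_t-H_t)$ by $U(G_t-H_s)$ costs at most $V(s,t)$ again. Exponentiating and using (7) at time $s$ gives the claim. ∎

## B Proofs of Results in the Main Body

### B.1 Proofs of Propositions 2 and 4

Suppose that $\ell$ is $\eta$-mixable. Mixing $p$ and $a$ with weights $1-t$ and $t$, and using properness, gives $\mathbb E\log(1+t(e^{\eta Y_{p,a}}-1))\le0$. Divide by $t$ and let $t\downarrow0$ to get $\mathbb Ee^{\eta Y_{p,a}}\le1$. For the converse, apply Lemma 14 to $Q(p,x)=\sum_\theta q_\theta e^{\eta(\ell_x(p)-\ell_x(a_\theta))}$.

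Hoeffding's lemma gives $\mathbb Ee^{\eta Y}\le\exp(-\eta K+\eta^2LK/2)$, so $\ell$ is $(2/L)$-mixable. Since $\ell$ is continuous and not constant, there are $p,a$ in the relative interior of $\Delta_n$ with $\ell(p)\neq\ell(a)$. Then $K(a,p)>0$, so $Y_{p,a}>0$ with positive probability, and the condition fails for large $\eta$. The condition is closed in $\eta$, so a largest $\eta$ exists. This proves Proposition 2.

Suppose that $\kappa_j=0$. Then $\Gamma\ge e^{-j}K$ for all pairs. For $\zeta\in(0,1]$ and $|y|\le L$,
$$e^{(1+\zeta)y}-e^y-\zeta y=\int_1^{1+\zeta}y\,(e^{sy}-1)\,ds\le C\zeta y^2.$$
Hence $\mathbb Ee^{(1+\zeta)Y}\le1-e^{-j}K+C\zeta LK\le1$ for all pairs when $\zeta$ is small. This contradicts $\eta_\ell=1$. ∎

### B.2 Proof of Lemma 11

**[Construction of $f$]** The set $\mathcal J(\lambda)$ is an initial segment of the positive integers. It is finite, since each term of $d(\lambda)$ is at least $\lambda$. Let $j_*=|\mathcal J(\lambda)|+1>J$. The hypothesis implies $\kappa_{J+1}\le\lambda$.

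Put $\mu_J=1$ and $\mu_j=\lambda/\kappa_j$ for $J<j\le j_*$, except that $\mu_{j_*}=\infty$ if $\kappa_{j_*}<\lambda^2$. This sequence is non-decreasing, so $y_j:=e^{-j}/\mu_j$ is decreasing. Define a continuous non-decreasing function $\varphi$ as follows.

- For $r\le0$, let $\varphi(r)=y_{j_*}e^{\mu_{j_*}r}$, read as $0$ if $\mu_{j_*}=\infty$.
- Starting at $r=0$, for $j=j_*-1,\dots,J$ in turn, let $\varphi$ rise from $y_{j+1}$ to $y_j$ with slope $e^{-j-1}$.
- After that, let $\varphi=y_J=e^{-J}$.

Let $f(r)=\int_{-\infty}^r\varphi$, which is convex and non-decreasing. The linear pieces have total length at most $e\sum_{J\le j<j_*}1/\mu_j=r_0-1$. Hence $f(r_0)\ge e^{-J}$. If $\mu_{j_*}=\infty$, then $f(0)=0$. Otherwise $j_*>\log(1/\delta)$, and $f(0)\le e^{-j_*}\le\delta$.

Set $\omega_i=e^{-i-1}$ for $J\le i<j_*$, and $\omega_{j_*}=0$. Whenever $\mu_i<\infty$, we have almost everywhere
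$$0\le\varphi'\le\mu_i\varphi+\omega_i. \tag{8}$$
Indeed, on a linear piece with $j\ge i$, the slope is at most $\omega_i$. On a piece with $j<i$, it equals $\mu_{j+1}y_{j+1}\le\mu_i\varphi$. On $r<0$, it is at most $e^{-j_*}\le\omega_i$ if $i<j_*$, and it equals $\mu_i\varphi$ if $i=j_*$.

**[The one-step inequality]** Write $K=K(p,a)$, $\Gamma=\Gamma(p,a)$ and $\epsilon=\sqrt{LK}$. If $\epsilon\le\nu$, the claim follows from monotonicity. So assume $\epsilon>\nu$, which implies $K>\lambda^2$.

Suppose first that $K>\lambda$. Then $K>\kappa_{J+1}$, so $\Gamma>e^{-J-1}K$. Since $\varphi\le e^{-J}$ and $\varphi'\le e^{-J-1}$, Taylor's formula gives
$$\mathbb Ef(r+\xi-\nu)\le\mathbb Ef(r+\xi)\le f(r)+e^{-J}K+\tfrac12e^{-J-1}LK\le f(r)+4L\Gamma.$$

Suppose now that $K\le\lambda$. Let $i$ be the largest index in $(J,j_*]$ with $\kappa_i\ge K$, or $i=J$ if there is none. Then $\mu_i<\infty$ and $\mu_iK\le\lambda$. Also $\omega_iK\le\Gamma$, because $K>\kappa_{i+1}$ when $i<j_*$.

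Let $z=r-\nu$ and $u=\mu_i\varphi+\omega_i$. By (8), $0\le u'\le\mu_iu$. Moreover $\mu_i\epsilon\le L\lambda/\epsilon<1/2$. Therefore $\varphi'\le u\le2u(z)$ on $[z-\epsilon,z+\epsilon]$. Taylor's formula and convexity give
$$\mathbb Ef(z+\xi)\le f(z)+K\varphi(z)+LKu(z)\le f(z)+\nu\varphi(z)+L\Gamma\le f(r)+L\Gamma.\qquad∎$$

### B.3 Proof of Theorem 12

If $J+1>\log(1/\delta)$, the meta-learner has regret at most $J+2$ by (3). Otherwise, consider a round in the first step of Algorithm 1. Suppose that the learner predicts $p$ and that $x\sim p$, and write $\Gamma_\theta=\Gamma(p,a_\theta)$. We bound the expected change of each term of $kQ_t$.

- The term $e^{-\delta-X_\theta}$ is multiplied by $e^{Y_{p,a_\theta}}$. It decreases in expectation by at least $e^{-1-r_*}\Gamma_\theta=8L\epsilon_0\Gamma_\theta$.
- For $\theta\in[k]$, apply Lemma 11 with $\xi=-Y_{p,a_\theta}$. The term $\epsilon_0f(X_\theta-\nu t)$ increases in expectation by at most $4L\epsilon_0\Gamma_\theta$.
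- By (1), $K(p,b)\le K(p,a_\theta)$ for some $\theta$. Apply Lemma 11 to the pair $(p,a_\theta)$ with $\xi=Y_{p,b}$. The term $\epsilon_0f(X_0-\nu t)$ increases in expectation by at most $4L\epsilon_0\sum_\theta\Gamma_\theta$.

Thus $\mathbb EQ_{t+1}\le Q_t$ for every $p$, and Lemma 14 supplies the required prediction. Up to time $\tau$, we have
$$Q_t\le Q_0\le e^{-\delta}+2\epsilon_0\delta\le1.$$
This proves safety up to $\tau$, and shows that $u_0\ge0$. After $\tau$, the regret to expert $\theta$ is at most $-X_\theta(\tau)-\log u_\theta=\log k+\delta$.

Before $\tau$, the regret to the challenger is less than $r_*$. If $\tau\le T$, then $X_\theta(\tau)-\nu\tau\ge r_0$ for some $\theta\in\{0,\dots,k\}$. So $Q_\tau\le1$ gives $u_0\ge\epsilon_0e^{-J}/k$. From then on, the regret to the challenger is at most
$$X_0(\tau)-\log u_0\le\log k+J+2r_*+L+1+\log(8L).\qquad∎$$

### B.4 Proof of Theorem 6

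By (3), only the lower bound on $\rho_\alpha$ is needed. Fix $\epsilon\in(0,1/4)$ and a lottery, of length $m$, with $\mathbb EZ\ge1-\epsilon$ and $\mathbb E\sqrt Z\le\epsilon$. Split the experts into any two non-empty groups, and use the following random play.

1. Idle for $N$ rounds. Then the first group plays the lottery, with value $Z_1$.
2. Idle until time $N'$. If $Z_1\ne1$, the poorer group then plays the lottery, with value $Z_2$.
3. Idle until time $T$.

We always have $|G_t|\le2mL$. For $N$ large, therefore, $e^{-2V}\ge1-\epsilon$ over each of the two lotteries. The harmonic series diverges, and $Z_1$ takes finitely many values. So, by (7), we can choose $N'$ such that the poorer group has weight at least $1-\epsilon$ at time $N'$ whenever $Z_1\neq1$.

Let $A'=\pi Z_1\mathbf 1\{Z_1>1\}+(1-\pi)\mathbf 1\{Z_1<1\}$. Then $A_T\ge A'$, and Lemma 18 gives $B_T\ge(1-\epsilon)^3A'Z_2$. Both $\mathbb E[Z\mathbf 1\{Z\le1\}]$ and $\mathbb P(Z\ge1)$ are at most $\mathbb E\sqrt Z$, so $\mathbb EA'\ge1-2\epsilon$.

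For $u,v\ge0$, we have $\max\{u,vZ\}\ge u+vZ-(u+v)\sqrt Z$. Hence $\mathbb E\max\{u,vZ\}\ge(1-2\epsilon)(u+v)$. By (5) and independence,
$$e^{-\delta}+e^{-\rho_\alpha(T,\delta)}\le(1-2\epsilon)^{-5}\qquad\text{for all }T\ge N'+m.$$
Let $T\to\infty$ and then $\epsilon\to0$. ∎

### B.5 Proofs of Theorem 7 and Corollary 8

Write $\Psi=\Psi(T,\delta)$. Since $\kappa_1>0$ and $\delta\le1/e$, we have $0<\Psi\le T$.

**[Upper bound]** Let $\lambda=2\Psi/T$. If $\lambda>1$, the AA has regret at most $LT\le2L\Psi$ to the challenger. Otherwise the definition of $\Psi$ gives $d(\lambda)\le\Psi$, and Theorem 12 applies.

**[Lower bound: choice of lotteries]** The play in which every round is idle gives $\rho_\alpha\ge0$, by (5). So we may assume that $\Psi$ exceeds any given constant.

Choose $\lambda$ with $\min\{\lambda T,d(\lambda)\}\ge\Psi/2$. For $j\in\mathcal J(\lambda)$, put $d_j=\min\{1,\kappa_j/\lambda\}\ge\lambda$, and take the lottery of level $j$ and length $m_j=\lceil d_j^2/\kappa_j\rceil$. Its information lies in $[d_j^2,L+1]$, and $m_j\le2d_j/\lambda$.

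Fix an integer $h\ge j_0$ with $c_2e^h\ge2$. Since $(d_j)$ is non-increasing, its sum over the multiples of $h$ in $\mathcal J(\lambda)$ is at least $d(\lambda)/h-1$. Let $D=\sigma\Psi$, where $\sigma\le c_2/(16h)$ is a small constant fixed below. We may assume that $\Psi>4h$ and $D\ge2C_2$. Then there is $s$ with $hs\in\mathcal J(\lambda)$ and
$$4D/c_2\le\sum_{i=1}^sd_{hi}\le5D/c_2.$$
We use the lotteries of levels $hs,h(s-1),\dots,h$, in this order. Their total length is at most $10D/(c_2\lambda)\le N:=20\sigma T/c_2$. Note that $N\ge D\ge1$.

**[The random play]** The first group consists of $\lfloor k/2\rfloor$ experts, so $\pi\in[1/3,1/2]$. It plays all the lotteries, so $M'_t=1$. Each lottery is given a sign, and it *succeeds* if the event in Lemma 16 occurs. After a failure, all remaining rounds are idle. Otherwise the play is as follows.

1. Idle until time $t_0=\lceil32\alpha N\rceil$.
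2. Play lotteries with sign $-$ until one ends with $G\le-D$.
3. Idle until time $t_1=\lceil e^{3/\alpha}(t_0+N+1)\rceil$.
4. Play the next lotteries, with sign $+$, until one ends with $G\ge0$. Then idle until time $T$.

We have $t_1+N\le CN$, and we choose $\sigma$ so that this is at most $T$. The supply of lotteries does not run out. Indeed, the successful lotteries in steps 2 and 4 move $G$ by a total distance of at most $2D+3C_2<4D$, whereas $s$ successes would move it by at least $4D$.

**[Cost to the adversary]** Let $F$ be the event that no lottery fails, and $F_i$ the event that the lottery of level $hi$ is played. Lemma 16 gives
$$\mathbb P(F)\ge c_2^s\ge e^{-hs}\ge\delta,\qquad\mathbb P(F)\ge c_2^i\,\mathbb P(F_i).$$
Every lottery starts with $M\le1$. By Lemma 15,
$$1-\mathbb EA_T\le\sum_{i=1}^s\mathbb P(F_i)\,e^{-hi}(L+1)\le(L+1)\,\mathbb P(F).$$
So the right-hand side of (6) is at most $(L+2)\mathbb P(F)$.

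**[Gain of the AGAA]** On $F$, we have $|G_t|\le2D$ throughout. Hence $V\le2\alpha DN/t_0\le D/16$ over the lotteries of step 2, and likewise over those of step 4. By Lemma 18, step 2 multiplies $B$ by at least $e^{-D/8}/2$.

The pause in step 3 gives $H_{t_1}\le D/16-3D\le G_{t_1}$. Thus $q_{t_1}\ge\pi\ge1/3$ by (7), and step 4 multiplies $B$ by at least $e^{-D/8}e^D/3$.

On $F$, therefore, $B_T\ge e^{3D/4}/6$ and $A_T\le e^{C_2}$. Dividing (6) by $\mathbb P(F)$ gives
$$\tfrac16e^{3D/4-\rho}\le e^{C_2}+L+2.$$
Hence $\rho\ge\frac34\sigma\Psi-C$, which proves Theorem 7.

**[Corollary 8]** If some pair has $\Gamma=0<K$, then $\kappa_j\ge K$ for all $j$. So $d(\lambda)=\infty$ for some fixed $\lambda>0$, and $\Psi(T,0)\ge\lambda T$.

Otherwise $\kappa_j\to0$, because every limit point of the pairs $(p_j,a_j)$ has zero defect. Then $d(\lambda)<\infty$ for every $\lambda$. By monotonicity of $d$, we have $\Psi(T,0)\le\lambda T+d(\lambda)$ for every $\lambda\in(0,1]$. Hence $\Psi(T,0)=o(T)$. ∎

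### B.6 Proof of Theorem 9

**[Upper bound]** Take $\lambda=1/T$ in Theorem 12. The hypothesis gives $J\le\gamma\log T+C$ and $d(\lambda)-J\le C$. So $\rho(T,\delta)\le\log(kT^\gamma)+C$. Take the smaller of this bound and (3).

**[Lower bound]** For $\Lambda,u\ge1$, let the *$(\Lambda,u)$-lottery* have level $j=\lfloor\gamma\log u\rfloor+1$ and length $\lceil\Lambda/\kappa_j\rceil\le C\Lambda u$. Its information lies in $[\Lambda,\Lambda+L]$, and by Lemma 15,
$$1-\mathbb EZ\le C\Lambda u^{-\gamma},\qquad\mathbb E\sqrt Z\le e^{-c_1\Lambda}.$$
Let the first group be a single expert, so $\pi=1/k$. This expert plays all the lotteries. Let $N=\lfloor\sigma T\rfloor$ for a small constant $\sigma$, and let $s$ be the largest integer with $8^s\le N$. By the hypothesis on $T$, we may assume that $N^\gamma/k$ exceeds any given constant.

*First stage.* Idle for $N$ rounds. For $i=0,\dots,s$, play the $(2^i,N8^{-i})$-lottery, with value $Z_i$. If $M>4$ at the start of a lottery, abandon the play and idle until $T$. The $i$th lottery lasts at most $CN4^{-i}$ rounds, so the stage is scheduled to end at a time $t_0\le CN$.

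Let $P_i=Z_0\cdots Z_{i-1}$, where the $Z_i$ are defined whether or not they are played. Then
$$\mathbb E[P_i\mathbf 1\{P_i\le4\}]\le2\,\mathbb E\sqrt{P_i}\le2e^{-c_1(2^i-1)}.$$
So this stage lowers $\mathbb EM$ by at most
$$C\sum_{i\ge0}e^{-c_1(2^i-1)}\,2^i\,8^{i\gamma}N^{-\gamma}\le CN^{-\gamma}.$$

In the process without abandonment, $\mathbb E|G_t|\le C2^i$ during the $i$th lottery. This is because the absolute mean and the variance of $G_t$ are at most $L$ times the accumulated information. Hence $\mathbb EV(N,t_0)\le C_3$ for a constant $C_3$.

Let $F$ be the event that the play is not abandoned, that $V(N,t_0)\le4C_3$, and that $e^{-\sqrt N}\le M_{t_0}\le N^{-\gamma}$. In the process without abandonment, each of these three conditions fails with probability at most $1/4$. For the first, use the maximal inequality for non-negative supermartingales. For the second, use Markov's inequality. For the third, with $N$ large, apply Markov's inequality to
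$$\mathbb E|G_{t_0}|\le CN^{1/3},\qquad\mathbb E\sqrt{P_{s+1}}\le e^{-c_1(N^{1/3}-1)}.$$
Thus $\mathbb P(F)\ge1/4$. Outside $F$, idle until $T$.

*Second stage.* On $F$, idle until $t_1=\lceil e^{2/\alpha}(t_0+1)\rceil$. Then $H_{t_1}\le4C_3+2G_{t_0}$, so
$$G_{t_1}-H_{t_1}\ge\gamma\log N-4C_3\ge\log k.$$
By (7), $q_{t_1}\ge1/2$. Now play the $(N^\zeta,N^{1/8})$-lottery, where $\zeta=\min\{1,\gamma\}/16$, and then idle. This lottery lasts at most $CN^{1/4}$ rounds. For $N$ large, $V\le1$ over these rounds, and its value $Z$ satisfies $\mathbb EZ\ge1/2$. It lowers $\mathbb EM$ by at most $N^{-\gamma}$. Both stages end by time $CN\le T$ when $\sigma$ is small.

*Conclusion.* We have shown that $1-\mathbb EA_T\le CN^{-\gamma}/k$. On $F$, we have $A_T\le1+N^{-\gamma}Z/k$, and Lemma 18 gives $B_T\ge c_3Z$ for a constant $c_3>0$. Put $y=c_3e^{-\rho}-N^{-\gamma}/k$. If $y>0$, then $(z-1)^+\ge z-\sqrt z$ and (6) yield
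$$4\Big(\delta+\frac{CN^{-\gamma}}k\Big)\ge\mathbb E(yZ-1)^+\ge\frac y2-\sqrt y\,e^{-c_1N^\zeta}\ge\frac y4-e^{-2c_1N^\zeta}.$$
Also $e^{-2c_1N^\zeta}\le N^{-2\gamma}\le N^{-\gamma}/k$. Whatever the sign of $y$, we conclude that $e^{-\rho}\le C(\delta+T^{-\gamma}/k)$.

**[The Brier loss]** Here $K(p,a)=\|a-p\|_2^2\le2$, Assumption 1 holds with $L=8$, and $\eta_\ell=1$ [14]. The variable $Y_{p,a}+K=2\langle e_x-p,a-p\rangle$ has mean zero and lies in an interval of length $r=\sqrt{8K}\le4$.

As in the proof of Hoeffding's lemma, convexity gives $\mathbb Ee^{Y+K}\le e^{\psi(r)}$, where $\psi(u)=-vu+\log(1-v+ve^u)$ for some $v\in(0,1)$. We have $\psi(0)=\psi'(0)=0$ and $\psi''(u)=\frac14\big(1-\tanh^2\frac{u+u_0}2\big)$, with $u_0=\log\frac v{1-v}$. The set of $u\in[0,r/2]$ with $|u+u_0|\ge r/8$ has measure at least $r/4$. Therefore
$$K-\psi(r)=\frac14\int_0^r(r-u)\tanh^2\frac{u+u_0}2\,du\ge\frac{r^2}{32}\tanh^2\frac r{16}\ge cK^2.$$
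Thus $\Gamma\ge cK^2$, and $\kappa_j\le Ce^{-j}$.

Conversely, take $p=(\frac12,\frac12,0,\dots,0)$ and $a=p+(\epsilon,-\epsilon,0,\dots,0)$, with $K=2\epsilon^2=e^{-j}$. Since $\log\cosh u\ge u^2/2-u^4/12$, we get $\mathbb Ee^Y=e^{-K}\cosh2\epsilon\ge e^{-K^2/3}$. So $\Gamma\le K^2/3$, and $\kappa_j\ge e^{-j}$. ∎

### B.7 Proof of Theorem 10

The function $w$ is bounded above and away from zero. So $\ell$ is Lipschitz and $K(p,a)=\int_p^a(s-p)w(s)\,ds\asymp(a-p)^2$, which gives Assumption 1. The mixability constant of a binary proper loss with a continuous positive weight function $w$ is $\inf_{0<u<1}1/(u(1-u)w(u))$ [5, 3]. Here this equals 1.

Put
$$g(u):=\frac1{u(1-u)}-w(u)=\frac{\chi(u)w(u)}{u(1-u)}.$$
Differentiating $s\mapsto\mathbb Ee^{Y_{p,s}}$ gives, for $0<p<a<1$,
$$\Gamma(p,a)=\int_p^aw(s)\,(1-p)\,s\,e^{\ell_2(p)-\ell_2(s)}\Big(1-e^{-\int_p^sg}\Big)\,ds. \tag{9}$$
If $\chi$ vanishes on $[p,a]$, then $\Gamma(p,a)=0$. Corollary 8 then gives a linear lower bound, and $LT$ is an upper bound.

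Now let $\chi(u)=\exp(-|u-1/2|^{-\beta})$ and $\epsilon=a-p$. For $p=1/2$ and $\epsilon\le1/4$, (9) gives $\Gamma\le CKe^{-\epsilon^{-\beta}}$. Taking $\epsilon=(j+C)^{-1/\beta}$ shows that $\kappa_j\ge cj^{-2/\beta}$.

For general $p$, consider $s\ge p+\epsilon/2$. Then $(1-p)s\ge\epsilon^2/2$. Also, $[p,s]$ contains a set of measure $\epsilon/4$ whose points are at distance at least $\epsilon/8$ from $1/2$. Since $g\ge c\chi$, (9) gives
$$\Gamma\ge c\,\epsilon^4e^{-(8/\epsilon)^\beta}\ge Ke^{-C\epsilon^{-\beta}}.$$
This extends to all pairs, with $\epsilon=|a-p|$, by symmetry and continuity. So $\Gamma\le e^{-j}K$ forces $\epsilon\le Cj^{-1/\beta}$. We conclude that $\kappa_j\asymp j^{-2/\beta}$.

For $\delta=0$ and small $\lambda$, the set $\mathcal J(\lambda)$ has size of order $\lambda^{-\beta}$. Summing $\min\{1,j^{-2/\beta}/\lambda\}$ over this range gives
$$d(\lambda)\asymp\begin{cases}\lambda^{-\beta/2},&\beta<2,\\ \lambda^{-1}\log(1/\lambda),&\beta=2,\\ \lambda^{1-\beta},&\beta>2.\end{cases}$$
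This has the same order as $\lambda T$ at $\lambda=T^{-2/(2+\beta)}$, $\lambda=\sqrt{(\log T)/T}$ and $\lambda=T^{-1/\beta}$, respectively. Since $d$ is non-increasing, $\Psi(T,0)$ lies between $\lambda T$ and $d(\lambda)$. The stated rates now follow from Theorem 7. ∎
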